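\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Decoder-Driven Transmission of Ideal Spinal Codes: The Exact Complexity Exponent of Forward Schemes and the Cost of Approaching Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spinal codes are usually sent in an order fixed in advance. We let the decoder choose the spine value that supplies each new symbol, and determine how much computation this saves. We assume an ideal hash function, a uniform finite constellation, a memoryless channel known to the receiver, and noiseless, immediate requests made without inspecting unsent symbols.

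For forward schemes, whose requests never return to an earlier spine value, we find the exact complexity exponent at every rate $R$ below the mutual information $C$. Reliable transmission of $n$ bits takes beam width $n^{1/\rho+o(1)}$, and the least total work is $n^{\max\{1,1/\rho\}+o(1)}$. Here $\rho$ solves $R=I(\rho)$, where $I(\rho)$ is the generalized mutual information with parameter $1/(1+\rho)$, and $\rho=\infty$ if there is no solution. The converse holds for every decoder in the model. On the binary symmetric channel (BSC), forward schemes raise the limit of near-linear work from the cutoff rate $R_0$ to exactly $(C+R_0)/2$.

For requests in arbitrary order, we prove that the least mean work per bit at gap $\Delta$ from $C$ is $\exp(\Delta^{-1/2+o(1)})$ on nonsingular channels, including the BSC and the additive white Gaussian noise (AWGN) channel. On singular channels, such as the erasure channel, it is $\Theta(1/\Delta)$.
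\end{abstract}

\section{Introduction}

\subsection{Background}

A Spinal encoder hashes a message segment by segment and draws as many coded symbols as needed from the resulting spine values \cite{perry}. The code is a tree code. Its standard decoder, the bubble decoder, keeps the $B$ best nodes in each layer of the tree. The main obstacle to using Spinal codes near capacity is the size of this search.

Li \emph{et al.} \cite{li} proposed to design the transmission scheme and the decoder together. They observed that maximum likelihood (ML) decoding favors tail symbols, which come from the last spine value, whereas pruning needs enough symbols in the earlier layers. Their scheme switches to tail symbols at a precomputed time. They also showed that a decoder with memory handles a tail symbol by updating a single layer.

These observations suggest making every symbol a tail symbol of the tree built so far. The transmitter would stay on its newest spine value until the decoder tells it to advance. More generally, the decoder could request any spine value at any time. This paper asks how good such a joint design can be.

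\subsection{Literature Review}

Balakrishnan \emph{et al.} \cite{bala} proved that bubble decoding comes within $\Delta$ of capacity with $B=n^{O(1/\Delta^3)}$ on the BSC and $B=n^{O(1/\Delta^2)}$ on the AWGN channel. Recent analyses of Spinal codes sharpen the ML error bounds \cite{fading,floor}. Bacinoglu \cite{baci} optimizes a fixed branching profile of a random tree code under a computational limit, using an achievability bound.

For tree codes with equally many symbols in each layer, the cost of sequential decoding is classical. It has a Pareto tail whose exponent $\rho$ satisfies $R=E_0(\rho)/\rho$, where $E_0$ is Gallager's function \cite{savage,jacobs,jelinek,arikan}. The case $\rho=1$ gives the cutoff rate $R_0$.

Repeat requests have long been combined with sequential decoding \cite{kallel}. Their benefit to the reliability and mean length of block codes is studied in \cite{forney,ppv}. Bunte and Lapidoth \cite{bunte} proved that feedback does not increase the cutoff rate defined by guessing moments at a fixed block length. That criterion charges for every atypically noisy block, while ours allows such a block to be counted as an error. To our knowledge, the optimal complexity exponent of a tree code with a decoder-driven allocation has not been determined.

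Corrections of order $1/\ln^2B$ are known for branching populations of size $B$ \cite{brunet}. Pemantle \cite{pemantle} obtained search costs of the form $\exp(\mathrm{const}\cdot\Delta^{-1/2})$ for nearly optimal paths in a random tree. In those problems there is no transmitted path to recover and no allocation to control.

\subsection{Contributions}

All results refer to the model of Section II.

\begin{itemize}
\item We give a forward scheme with a one-line rule: advance when the best score in the beam is nonnegative. Its error probability has a finite-length bound whose pruning term is $nB^{-\rho}$, up to logarithmic factors, at every rate below $I(\rho)$ (Theorem \ref{thm:upper}).
\item We prove a matching lower bound at every rate above $I(\rho)$, for all forward schemes and all decoders (Theorem \ref{thm:lower}). This determines the optimal exponents of beam width and total work (Theorem \ref{thm:exact}). Near capacity they grow as $\Delta^{-1/2}$ on nonsingular channels, instead of the classical $\Delta^{-1}$.
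\item For arbitrary request orders and mean work $Q$ per bit, we show that the optimal gap is $(\ln Q)^{-2+o(1)}$ on nonsingular channels and $\Theta(1/Q)$ on singular ones (Theorem \ref{thm:any}). Thus no scheme in this model attains on the BSC the polynomial dependence on $1/\Delta$ known for polar codes \cite{gx}. Our nonsingular bounds differ by a factor of order $(\ln\ln Q)^2$.
\end{itemize}

The tilted metric is the one behind Gallager's bound \cite{gallager} and the generalized mutual information \cite{kaplan}. Measuring search effort by a power of the posterior follows Ar{\i}kan \cite{arikan}. The main new step is Lemma \ref{lem:key}, which controls that power under an adaptive allocation.

\subsection{Organization}

Section II defines the model. Section III bounds the error probability of forward schemes, and Section IV solves their design problem. Section V treats arbitrary request orders. Section VI evaluates the formulas, and Section VII concludes.

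\section{Preliminaries}

\subsection{Encoding Process of Ideal Spinal Codes}

A uniform $n$-bit message $M$ consists of $K=n/k$ segments $m_i$ of $k$ bits. The spine values are $s_i=h(s_{i-1},m_i)$. Each one seeds a generator of symbols from a constellation $\Omega$ of size $H=2^c$. The parameters $k$ and $c$ are fixed, and $\kappa=k\ln2$.

The prefixes of $i$ segments form layer $i$ of a $2^k$-ary tree. The prefix $M_i$ of the message is the \emph{true} node of that layer, and the other nodes are \emph{wrong}. The $j$th symbol generated at node $w$ is its \emph{label} $x_j(w)$. The code is \emph{ideal} if all labels are independent and uniform on $\Omega$. This models a random hash function whose spine values are too long to collide or be guessed.

\subsection{Decoder-Driven Transmission}

A \emph{scheme} is a possibly randomized receiver that performs the following operations in any adaptive order.
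\begin{enumerate}
\item \emph{Request} layer $i$. The next unused label of $M_i$ is sent over the channel. Requests are noiseless and immediate.
\item \emph{Compute} a child of an already computed node. Initially only the root is computed.
\item \emph{Read} a label $x_j(w)$ of a computed node $w$ in layer $i$, where $j\le\ell_i$ and $\ell_i$ symbols have been received from that layer.
\end{enumerate}
It stops almost surely and outputs a computed leaf or declares failure. Let $P_e$ be the probability that it does not output $M$.

If $N$ symbols are sent, the \emph{rate} is $n\ln2/\E N$ nats per symbol. The \emph{work} is the number of compute and read operations. The \emph{width} is the largest number of nodes ever computed in one layer, so a bubble decoder has width at most $2^kB$. A scheme is \emph{forward} if the requested layers are nondecreasing. Its search may still backtrack freely.

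\begin{remark}\label{rem:fresh}
{\rm The condition $j\le\ell_i$ says that unsent labels are not inspected. Bubble and stack decoders satisfy it, and our converses use it. It allows labels to be generated at the time of the request. The output is then independent of the past and of $M$. Given the output, the true label has the posterior law of the channel input, and the other labels are independent and uniform. In particular, the transmitted pairs $(X_t,Y_t)$ are i.i.d. We extend this sequence beyond $N$ when convenient.}
\end{remark}

\subsection{Channel Quantities}

Let $W(y|x)$ be a memoryless channel with input set $\Omega$ and any output space. Let $(X,Y)$ be an input and output with $X$ uniform, and let $\bar X$ be uniform and independent of them. Put
\[
\lambda(x,y)=\frac{W(y|x)}{\E\,W(y|\bar X)}\in[0,H].
\]
Given $Y=y$, the law of $X$ is $\lambda(\cdot,y)/H$. For $\rho\ge0$ and $\beta=1/(1+\rho)$, define
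\begin{equation}
\imath_\rho(x,y)=\ln\frac{\lambda(x,y)^\beta}{\E\,\lambda(\bar X,y)^\beta},\qquad I(\rho)=\E\,\imath_\rho(X,Y).
\end{equation}
Then $C=I(0)$ is the mutual information, which we call capacity and assume positive. Since $\E[\lambda(X,Y)^{\beta-1}\mid Y=y]=\E\,\lambda(\bar X,y)^\beta$,
\begin{equation}\label{eq:id}
\E\,e^{\imath_\rho(\bar X,y)}=1,\qquad
\E\,e^{(1+\rho)\imath_\rho(\bar X,Y)-\rho\,\imath_\rho(X,Y)}=1.
\end{equation}
Also $\imath_\rho\le\ln H$ and $\E[e^{-\imath_\rho(X,Y)}\mid Y]\le1$. Each conditional moment of $\imath_\rho(X,Y)$ is therefore bounded uniformly in $Y$ and $\rho$.

Let $U=\E\,\Var(\imath_0(X,Y)\mid Y)$. The channel is \emph{singular} \cite{altug} if $U=0$, that is, if all inputs compatible with an output are equally likely. As a function of $\beta$, $I$ is concave, with first derivative $0$ and second derivative $-U$ at $\beta=1$. Hence
\begin{equation}\label{eq:taylor}
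I(\rho)=C-\tfrac12U\rho^2+O(\rho^3).
\end{equation}
If $U>0$, then $I(\rho)$ is positive and strictly decreasing. If $U=0$, it is constant. For $0<R<C$, set
\[
\rho^*(R)=\sup\{\rho>0: I(\rho)>R\}\in(0,\infty].
\]

\section{Bounds on the Error Probability of Forward Schemes}

\subsection{The Classical Exponent}

With an equal allocation, the rate associated with the Pareto exponent $\rho$ is
\[
\frac{E_0(\rho)}{\rho}=-\frac1\rho\ln\E\,e^{-\rho\,\imath_\rho(X,Y)}.
\]
We show that forward requests replace this exponential average of $\imath_\rho$ by its ordinary average $I(\rho)$. By Jensen's inequality, this is a strict gain unless $\imath_\rho(X,Y)$ is constant.

\subsection{A New Upper Bound}

In Algorithm \ref{alg:one}, scores within a layer are ordered by likelihood. The search is therefore ordinary bubble decoding, and each symbol updates only the newest layer.

\begin{algorithm}
\caption{Decoder-driven tail transmission}\label{alg:one}
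\KwIn{Beam size $B$; $\rho>0$; bias $\epsilon\in(0,1]$; threshold $\tau\ge0$; deadline $T$.}
Set $a\leftarrow0$ and make the root the only candidate, with score $0$\;
\While{$a<K$ or the best score is below $\tau$}{
\eIf{$a<K$ and the best score is at least $0$}{
Keep the $B$ best candidates and replace them by their children\;
Give each child its parent's score minus $\kappa$, and set $a\leftarrow a+1$\;}{
If $T$ symbols have been received, declare failure\;
Request layer $a$ and receive $y$\;
Add $\imath_\rho(x_{\ell_a}(w),y)-\epsilon$ to the score of each candidate $w$\;}}
\Return the best candidate
\end{algorithm}

\begin{theorem}\label{thm:upper}
{\rm\textbf{(The upper bound on the error probability)} For an ideal Spinal code and every message, Algorithm \ref{alg:one} satisfies
\begin{equation}
P_e\le\PP\Big(\sum_{t=1}^T\imath_\rho(X_t,Y_t)<n\ln2+\epsilon T+\tau\Big)
+(T+1)\Big(\psi(B)+\frac{2H}{\epsilon}e^{-\tau}\Big),
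\end{equation}
with}
\[
\psi(b)=\frac{7H}{\epsilon^2}\Big(\frac{2H(2+\rho\ln b)}{\epsilon\,b}\Big)^{\rho}.
\]
\end{theorem}

For the analysis, give a score $\mu(w)$ to \emph{every} node of the current layer. Use the rules of Algorithm \ref{alg:one}, except that in layers $a<K$ a score exceeding $\ln H$ is truncated to $\ln H$. Truncation never affects a candidate of Algorithm \ref{alg:one}, because in those layers it requests symbols only when all candidate scores are negative.

Call a forward scheme \emph{certified} if it advances only when some node of the current layer has a nonnegative score. At most $c+1$ advances can then occur without an intervening symbol. A \emph{rival} is a wrong node of the current layer whose score is at least the true score. The \emph{weight} of $w$ is $e^{\mu(w)}$.

\begin{lemma}\label{lem:cert}
{\rm Consider a certified scheme and $t\ge0$. Let $Z_t$ be the total weight of the wrong nodes after $t$ symbols and the advances that immediately follow. Set $Z_t=0$ if fewer symbols are sent.

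(a) $\E Z_t\le2H/\epsilon$. After $u$ further symbols, the descendants of these nodes have mean total weight at most $2He^{-\epsilon u}/\epsilon$.

(b) For $x>0$, the probability that one of these advances is made with true score at most $-x$ is at most $6H\epsilon^{-2}e^{-\rho x}$.

(c) For $b\ge1$, the probability that one of them is made with at least $b$ rivals is at most $\psi(b)$.}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Algorithm \ref{alg:one} is certified. By Lemma \ref{lem:cert}(c), it prunes the true node with probability at most $(T+1)\psi(B)$. If the true node survives, its score in layer $a$ after $t$ symbols is
\[
\sum_{u\le t}\imath_\rho(X_u,Y_u)-\epsilon t-\kappa a.
\]
The deadline then causes failure only on the event in the first term of the bound. Finally, a wrong output requires $Z_t\ge e^\tau$ for some $t\le T$. Lemma \ref{lem:cert}(a) and Markov's inequality give the remaining term.
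\end{proof}

\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
{\rm\textbf{(The lower bound for all forward schemes)} Fix $\rho>0$ and $R>I(\rho)$. There is $\alpha>0$ such that the following holds for all large $n$ and all integers $1\le B\le e^{\alpha n}$. Every forward scheme for an ideal Spinal code with rate at least $R$ and width at most $B$ satisfies}
\begin{equation}
P_e\ge\alpha\min\{1,\,nB^{-\rho}\}.
\end{equation}
\end{theorem}

The proof rests on a one-symbol inequality that holds for every posterior.

\begin{lemma}\label{lem:key}
{\rm Let $\pi$ be a positive probability vector on a finite set $\mathcal S$, and let $\tilde\pi$ be the probability vector proportional to $\pi^{1/(1+\rho)}$. Draw $w^*$ from $\pi$, draw independent uniform labels $x(w)$, and let $Y$ be the output for $x(w^*)$. Then
\[
z=\sum_{w\in\mathcal S}\tilde\pi(w)\,e^{\imath_\rho(x(w),Y)}
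\]
satisfies $\E[1/z]\le1$. Moreover, $\E[1/\tilde\pi(w^*)]\le|\mathcal S|$.}
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We replace the decoder by a short list. We then show that the list must discard a constant fraction of its tilted mass per layer, on average.

\emph{Step 1: Reduction to a list.} The scheme \emph{leaves} layer $a$ when it first requests a later layer or stops. Let $\mathcal F_a$ consist of the receiver's randomness, the outputs received by then, and the labels of all nodes for those symbols. Given $\mathcal F_a$, the law of $M_a$ is proportional to the likelihood. For nodes of positive likelihood, put
\[
g_a(w)=\PP(\text{the output is }M\mid\mathcal F_a,\ M_a=w).
\]
We claim that $\sum_wg_a(w)\le B$. Consider a continuation in which new outputs keep their marginal law, but all new labels are uniform and independent of them. Given $M_a=w$, the real continuation has the same law until $w$ is computed, since no descendant of $w$ can be read earlier. Thus $g_a(w)$ is at most the probability that $w$ is among the first $B$ nodes computed in layer $a$ under this single continuation. Summing over $w$ proves the claim.

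Build an auxiliary list $\mathcal S$, starting from the root. On leaving layer $a<K$, keep its $2B$ most likely members and all its members with $g_a\ge1/2$. Replace these by their children. Nodes of likelihood zero are removed at once. The list always has at most $b=2^{k+2}B$ members.

Let $\mathcal A$ be the event that the true node is never discarded. Conditionally on a discard at any given layer, the scheme errs with probability at least $1/2$. Hence
\begin{equation}\label{eq:alive}
\PP(\mathcal A^c)\le2P_e.
\end{equation}

\emph{Step 2: The cost of discarding.} Let $\pi$ be the likelihood normalized on $\mathcal S$. It is the conditional law of the true node, given the data above and its survival so far. Define $\tilde\pi$ as in Lemma \ref{lem:key}, and let $d_a$ be the $\tilde\pi$-mass discarded on leaving layer $a$. Because the best $2B$ nodes are kept, $1-d_a\ge2^{-k-1}$.

We have $\pi=\tilde\pi^{1+\rho}/\sum\tilde\pi^{1+\rho}\ge\tilde\pi^{1+\rho}$. By H\"older's inequality, the discarded $\pi$-mass is at least $b^{-\rho}d_a^{1+\rho}$. Summing over the layer at which the true node is discarded gives
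\begin{equation}\label{eq:hazard}
\PP(\mathcal A^c)\ge b^{-\rho}\,\E\Big[\mathbf 1_{\mathcal A}\sum_{a<K}d_a^{1+\rho}\Big].
\end{equation}

\emph{Step 3: Accounting for tilted mass.} Let $z_t$ be the variable of Lemma \ref{lem:key} at symbol $t$. By that lemma, the indicator of survival divided by $\prod_{u\le t}z_u$ is a nonnegative supermartingale. Fatou's lemma gives $\E[\mathbf 1_{\mathcal A}/\prod_{t\le N}z_t]\le1$.

Give a node in layer $a$ the mass $\exp(\sum\imath_\rho-\kappa a)$, where the sum runs along its path. The total mass of $\mathcal S$ starts at $1$. A symbol multiplies it by $z_t$, a discard multiplies it by $1-d_a$, and an expansion preserves it. Write $S_t=\sum_{u\le t}\imath_\rho(X_u,Y_u)$. On $\mathcal A$, the final list therefore satisfies
\[
e^{S_N-n\ln2}=\tilde\pi(M)\prod_{t\le N}z_t\prod_{a<K}(1-d_a).
\]
Conditioning on the final data and using the second part of Lemma \ref{lem:key}, we obtain
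\begin{equation}\label{eq:account}
\E\Big[\mathbf 1_{\mathcal A}\,e^{n\ln2-S_N}\prod_{a<K}(1-d_a)\Big]\le b.
\end{equation}

\emph{Step 4: Conclusion.} Choose $I(\rho)<R_1<R_2<R$. Put $\theta=1-R_2/R$ and $\zeta=\kappa(1-R_1/R_2)/3$. Markov's inequality gives $N\le n\ln2/R_2$ with probability at least $\theta$. The strong law of large numbers then gives $n\ln2-S_N\ge3\zeta K$ with probability at least $\theta-o(1)$, uniformly over schemes.

For small $\alpha$ and large $n$, we have $b\le e^{\zeta K}$. The variable inside the expectation in (\ref{eq:account}) then exceeds $e^{2\zeta K}$ with probability $o(1)$. Suppose $P_e\le\theta/4$, since otherwise we are done. By (\ref{eq:alive}), with probability at least $\theta/4$ both $\mathcal A$ and $\prod(1-d_a)\le e^{-\zeta K}$ hold.

Since $-\ln(1-d_a)\le2^{k+1}d_a$, this event implies $K^{-1}\sum d_a\ge2^{-k-1}\zeta$. Convexity, (\ref{eq:alive}) and (\ref{eq:hazard}) now give
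\[
2P_e\ge\frac\theta4\,(2^{-k-1}\zeta)^{1+\rho}\,Kb^{-\rho},
\]
which proves the theorem.
\end{proof}

\section{Optimal Forward Transmission and Decoding}

\subsection{Problem Formulation and Solution}

\begin{problem}\label{prob}
{\rm Fix $0<R<C$. Among sequences of forward schemes for ideal Spinal codes with rate at least $R$ and $P_e\to0$ as $n\to\infty$, minimize the width, or minimize the mean work.}
\end{problem}

\begin{theorem}\label{thm:exact}
{\rm\textbf{(The exact complexity exponents)} In Problem \ref{prob}, with $\rho^*=\rho^*(R)$ and $1/\infty=0$, the optimal width and the optimal mean work are respectively
\[
n^{1/\rho^*+o(1)}\qquad\text{and}\qquad n^{\max\{1,\,1/\rho^*\}+o(1)}.
\]
In particular, mean work $n^{1+o(1)}$ is possible if and only if $R\le I(1)$.}
\end{theorem}

\begin{proof}
For the lower bounds, let $\rho>\rho^*$, if such a $\rho$ exists. Then $R>I(\rho)$, and Theorem \ref{thm:lower} forces width at least $n^{1/\rho}$ for large $n$. A scheme with mean work $w$ can be aborted after $\lceil2w/\alpha\rceil$ operations. This bounds its width, does not lower its rate, and adds at most $\alpha/2$ to $P_e$. Hence $w=\Omega(n^{1/\rho})$. Also, any correct output needs $K$ operations.

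For the upper bound on width, take $\rho<\rho^*$ and $\epsilon\in(0,1]$ with $I(\rho)-\epsilon>R$. Put
\begin{equation}\label{eq:par}
T=\lfloor n\ln2/R\rfloor,\qquad \tau=2\ln n.
\end{equation}
Theorem \ref{thm:upper} gives $P_e\to0$ with $B=\lceil n^{1/\rho+\eta}\rceil$ for every $\eta>0$. The next subsection gives work at most $n^{\max\{1,1/\rho\}+3\eta}$. Let $\rho\uparrow\rho^*$ and $\eta\downarrow0$.
\end{proof}

\begin{remark}
{\rm On the BSC, $\E\,\lambda(\bar X,y)^\beta=e^{-\beta E_0(\rho)}$ for both outputs. Therefore
\begin{equation}\label{eq:bsc}
I(\rho)=\frac{C+E_0(\rho)}{1+\rho},\qquad I(1)=\frac{C+R_0}{2}.
\end{equation}
The equation $R=I(\rho)$ reads $E_0(\rho)-\rho R+(C-R)=0$. The same extra term $C-R$ appears in Forney's decision-feedback error exponent for block codes \cite{forney}.}
\end{remark}

\subsection{Bubble Decoding with Memory and Widening}

A wide beam is needed in only a few layers, so we widen it only when the decoder stalls. Keep $\rho$, $\epsilon$ and (\ref{eq:par}), and put $B_0=\lceil e^{\sqrt{\ln n}}\rceil$ and $D=\lceil\ln^2n\rceil$. Run Algorithm \ref{alg:one} with $B=B_0$ and one addition. Whenever the current layer $a$ has received $jD$ symbols without meeting its threshold, for $j=1,2,\dots$, do the following.
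\begin{enumerate}
\item Take the best candidate at the last advance, and go to its ancestor in layer $a_0=\max\{0,a-D\}$.
\item From that node, rerun bubble decoding on the stored outputs, with beam size $2^jB_0$ and the truncated scores $\mu$.
\item Use the resulting nodes of layer $a$ as the candidates.
\end{enumerate}
This scheme is certified. Let $J_i$ be the number of rivals on leaving layer $i$, or $0$ if that layer is never left. Fix $R'\in(R,I(\rho)-\epsilon)$. For a large constant $A$, the following hold with probability $1-o(1)$.

\begin{enumerate}
\item[(i)] $\max J_i\le n^{1/\rho+\eta}$ and $\sum J_i\le n^{\max\{1,1/\rho\}+2\eta}$. At most $n/\ln^6n$ layers have $J_i\ge B_0$.
\item[(ii)] The true score is at least $-A\ln n$ at every advance.
\item[(iii)] Over every run of $u$ consecutive symbols among the first $T$, the sum of $\imath_\rho(X_t,Y_t)-\epsilon$ is at least $R'u-A\ln n$.
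\item[(iv)] No wrong leaf reaches score $\tau$. At the advance into any layer $a$, the best candidate descends from $M_{a_0}$.
\end{enumerate}

For (i), Lemma \ref{lem:cert}(c) bounds the mean number of layers with $J_i\ge b$ by $(c+1)(T+1)\psi(b)$. Sum over $b\le n^{1/\rho+\eta}$ for the second assertion, and use Markov's inequality. Item (ii) follows from Lemma \ref{lem:cert}(b), and (iii) from a Chernoff bound. For (iv), use Lemma \ref{lem:cert}(a) and a union bound over times, noting that $D$ advances require $\Omega(D)$ symbols. Assume (i)--(iv) from now on.

\emph{Work.} For layer $a$, let $J=\max_{a_0\le i<a}J_i$. By (iv), the first rerun with $2^jB_0>J$ makes the true node a candidate. By (ii) and (iii), the true score is then at least $-O(\ln n)$, and it meets the threshold within $D$ further symbols. Each layer thus receives $O(D\ln n)$ symbols, and layer $a$ costs $O((B_0+J)D^2\ln n)$ operations. By (i), the total is at most $n^{\max\{1,1/\rho\}+3\eta}$ for large $n$. We abort any run that exceeds this amount.

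\emph{Length.} The true score can be truncated only while the true node is not a candidate. The candidates in layer $a$ come from a chain of prunings, each with beam size at least $B_0$. By (iv), that chain passes through $M_{a_0}$. Truncation in layer $a$ therefore requires $J\ge B_0$.

By (i), at most $Dn/\ln^6n$ layers are affected. Each loses $O(D\ln n)$ in score, so the total loss is $o(n)$. After $t$ symbols, and before the last layer, (iii) gives
\[
R't-n\ln2-o(n)\le\text{true score}\le\ln H.
\]
The last layer adds $O(D\ln n)$ symbols. Since $R'>R$, the scheme finishes before its deadline, and its output is correct by (iv). This completes the proof of Theorem \ref{thm:exact}.

\section{Transmission in Arbitrary Order}

A receiver that may return to earlier spine values can repair a noisy stretch of the tree. We show that linear work then suffices at every rate below $C$, and estimate its constant. Let $C(Q)$ be the supremum of the rates attained by sequences of schemes with $n\to\infty$, $P_e\to0$ and mean work at most $Qn$.

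\begin{theorem}\label{thm:any}
{\rm\textbf{(The gap to capacity under arbitrary requests)} For ideal Spinal codes there are constants $a_1,a_2>0$, depending only on the channel and $k$, such that for all large $Q$,}
\begin{align}
\frac{a_1}{\ln^2Q}\le C-C(Q)&\le\frac{a_2(\ln\ln Q)^2}{\ln^2Q}&&\text{\rm if }U>0,\label{eq:ns}\\
\frac{a_1}{Q}\le C-C(Q)&\le\frac{a_2}{Q}&&\text{\rm if }U=0.\label{eq:s}
\end{align}
\end{theorem}

We write $L=\ln Q$ and $\bar\imath(y)=\E[\imath_0(X,Y)\mid Y=y]\in[0,\ln H]$.

\subsection{Achievability}

\emph{Nonsingular channels.} Split the tree into blocks of $m=\lceil L^6\rceil$ layers, the last possibly shorter. An \emph{attempt} runs Algorithm \ref{alg:one} on one block, from a given root, using only fresh symbols. Take
\[
B=\lfloor Q/L\rfloor,\quad \rho=\frac{12\ln L}{L},\quad \epsilon=L^{-2},\quad \tau=L,\quad
T=\Big\lceil\frac{\kappa m+\tau}{I(\rho)-2\epsilon}\Big\rceil.
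\]
From a true root, the attempt fails or errs with probability $O(L^{-2})$. Indeed, Chebyshev's inequality bounds the first term in Theorem \ref{thm:upper} by $O(1/(\epsilon^2T))$, and $(T+1)\psi(B)=O(L^{6+4-12})$. From a wrong root, the total candidate weight is a supermartingale by (\ref{eq:id}). Some node is then accepted with probability at most $e^{-\tau}$. Let $\delta=O(L^{-2})$ bound both probabilities.

Append $\lceil\sqrt n\rceil$ empty blocks, whose attempts test the current leaf with symbols from layer $K$. The same bounds apply to them. We use the backtracking walk of \cite{feige}. Keep a stack of accepted blocks and attempt the next one. Push the result on acceptance, and pop the top entry, if any, on failure. Stop when the stack is full.

Consider the number of pops and correct pushes still needed to fill the stack correctly. Each attempt lowers it by one with probability at least $1-\delta$, and otherwise raises it by at most one. The mean number of attempts is therefore at most
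\[
\frac{\lceil K/m\rceil+\lceil\sqrt n\rceil}{1-2\delta}.
\]
A wrong leaf passes all the empty blocks before being popped with probability at most $(\delta/(1-\delta))^{\sqrt n}$. The mean number of leaves tried is $O(n)$, so $P_e\to0$.

The mean work per bit is $O(B)$, which is at most $Q$ for large $Q$. By (\ref{eq:taylor}), the limiting rate is at least
\[
(1-2\delta)\frac{\kappa m}{T}=C-(72U+o(1))\frac{\ln^2L}{L^2}.
\]

\emph{Singular channels.} Keep all nodes compatible with the outputs. Advance when fewer than $B$ remain, and otherwise request a symbol. In the last layer, request symbols until one node remains. This scheme never errs, and its list size $Z$ is below $2^kB$.

A wrong node survives the output $y$ with probability $e^{-\bar\imath(y)}$. Before the last layer, Jensen's inequality therefore bounds the mean change in $\ln Z$ at a symbol by
\[
\E\ln\big(e^{-\bar\imath(Y)}+1/B\big)\le-C+H/B.
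\]
Advances add $n\ln2$ in total, and $\ln Z\ge0$. The last layer takes $O(\ln B)$ symbols on average. Optional stopping gives
\[
\E N\le\frac{n\ln2}{C-H/B}+O(\ln B).
\]
The mean work is $O(Bn)$, which proves the upper bound in (\ref{eq:s}).

\subsection{Converse}

We may assume that no label is read twice. Number the receiver's operations $r=1,2,\dots$, and call its observations so far its \emph{view}. Suppose that step $r$ reads a label of $w$ whose output is $y_r$. Let $\pi_r$ be the probability that $w$ is true, given the preceding view. Define
\[
\chi^2(y)=\E(\lambda(\bar X,y)-1)^2,\qquad \omega_r=\pi_r^2\chi^2(y_r).
\]
At other steps put $\pi_r=\omega_r=0$. The next lemma shows that $\omega_r$ measures information wasted on a predictable label.

\begin{lemma}\label{lem:waste}
{\rm For every scheme with finite mean work and finite $\E N$,}
\[
(1-P_e)n\ln2-\ln2+\frac1{2H}\E\sum_r\omega_r\;\le\;\E\sum_r\pi_r\bar\imath(y_r)\;\le\;C\,\E N.
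\]
\end{lemma}
\begin{proof}
Only reads carry information about $M$. Given the view, the label read at step $r$ has law $z(\cdot)/H$, where $z(x)=1+\pi_r(\lambda(x,y_r)-1)$. Its mutual information with $M$ is $\pi_r\bar\imath(y_r)-\E[z(\bar X)\ln z(\bar X)]$. The subtracted term is at least $\omega_r/(2H)$, since $z\ln z-z+1\ge(z-1)^2/(2H)$ on $[0,H]$. The chain rule and Fano's inequality give the first inequality.

The middle expression is the mean sum of $\bar\imath$ over the true labels that are read. It is at most $\E\sum_{t\le N}\bar\imath(Y_t)=C\,\E N$ by Wald's identity.
\end{proof}

Take a sequence of schemes as in the definition of $C(Q)$, with rate at least $R\ge C/2$. Lemma \ref{lem:waste} gives
\begin{equation}\label{eq:budget}
\E\sum_r\omega_r\le2Hn\ln2\,\Big(\frac{C-R}{R}+o(1)\Big).
\end{equation}
By Jensen's inequality, $\bar\imath(y)\le\ln(1+\chi^2(y))\le\chi(y)$. Lemma \ref{lem:waste} and the Cauchy--Schwarz inequality then give
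\[
(1-o(1))(n\ln2)^2\le Qn\,\E\sum_r\omega_r.
\]
With (\ref{eq:budget}), this proves the lower bound in (\ref{eq:s}). The lower bound in (\ref{eq:ns}) follows from (\ref{eq:budget}) and the next lemma.

\begin{lemma}\label{lem:window}
{\rm Let $U>0$. There is $a_3>0$ such that the following holds for all large $Q$. Every sequence of schemes with $P_e\to0$, mean work at most $Qn$ and rate at least $C-L^{-2}$ has $\E\sum_r\omega_r\ge a_3n/L^2$ for large $n$.}
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

The idea is that the information in a window of order $L^2$ layers must be matched to its message content within $O(L)$ nats. When $U>0$, the outputs alone do not reveal that information accurately enough. The receiver must learn it by reading labels, and this wastes a constant amount in each window.

\section{Numerical Results}

The table evaluates (\ref{eq:bsc}) in bits per symbol. These values come from the asymptotic formulas, not from simulation.

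\begin{center}
\begin{tabular}{cccc}
Crossover probability & $R_0$ & $I(1)$ & $C$\\ \hline
0.01 & 0.738 & 0.829 & 0.919\\
0.05 & 0.478 & 0.596 & 0.714\\
0.10 & 0.322 & 0.426 & 0.531\\ \hline
\end{tabular}
\end{center}

For crossover probability $0.05$ and $R=0.95C$, we obtain $1/\rho^*\approx2.3$. The reciprocal of the classical Pareto exponent is about $8.2$. The ratio grows without bound as $\Delta=C-R$ tends to zero. By (\ref{eq:taylor}), $1/\rho^*\sim\sqrt{U/(2\Delta)}$, while the classical value is asymptotic to $\Var(\imath_0)/(2\Delta)$.

\section{Conclusions}

For ideal Spinal codes and receivers that do not inspect unsent labels, forward requests change the complexity law from $R=E_0(\rho)/\rho$ to exactly $R=I(\rho)$. A threshold rule on the ordinary bubble decoder attains the optimal width exponent, and occasional widening attains the optimal work exponent. With arbitrary requests, linear work suffices at all rates below capacity. Its constant is $\exp(\Delta^{-1/2+o(1)})$ on nonsingular channels and $\Theta(1/\Delta)$ on singular ones.

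We have not removed the factor $(\ln\ln Q)^2$ between the bounds in (\ref{eq:ns}). Our converses also leave open what can be gained by inspecting unsent labels or by exploiting algebraic structure in the hash function.

\appendices

\section{Proof of Lemma \ref{lem:cert}}

Condition on $M$, and let $\mu^*$ denote the true score. Besides $Z=\sum_{w\text{ wrong}}e^{\mu(w)}$, consider
\[
\Phi=\sum_{w\text{ wrong}}e^{(1+\rho)\mu(w)-\rho\mu^*}.
\]
Define $\Phi_t$ at the same moments as $Z_t$.

At an advance, each term of either sum splits into $2^k$ equal parts. The new siblings of the true node add $(1-2^{-k})e^{\mu^*}$, and $e^{\mu^*}$ is divided by $2^k$. During a run of advances, both sums are thus nondecreasing and gain at most $H$.

At a symbol, (\ref{eq:id}) shows that the conditional mean of each term, before truncation, is multiplied by $e^{-\epsilon}$. Truncation only lowers $Z$. Hence $\E Z_t\le e^{-\epsilon}\E Z_{t-1}+H$. Since $1-e^{-\epsilon}\ge\epsilon/2$, we get $\E Z_t\le2H/\epsilon$. The descendants of a given set of wrong nodes receive no added terms. This proves (a).

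For (b) and (c), stop the scheme when it enters the last layer. If the true score is not truncated at a symbol, truncation only lowers $\Phi$. If it is truncated, then all scores are at most $\mu^*=\ln H$, and so $\Phi\le Z$. Therefore
\[
\E\Phi_t\le e^{-\epsilon}\E\Phi_{t-1}+\E Z_{t-1}+H,\qquad\text{which gives}\qquad \E\Phi_t\le6H/\epsilon^2.
\]
At a certified advance with $\mu^*<0$, some wrong node has a nonnegative score. Thus $e^{-\rho\mu^*}\le\Phi_t$, and Markov's inequality proves (b).

Given the past and the new output, the updated wrong weights are independent and lie in $[0,H]$. Their means sum to at most $e^{-\epsilon}Z_{t-1}$. Put $\gamma=\epsilon/(2H)$. Every variable $\xi\in[0,H]$ satisfies $\E e^{\gamma\xi}\le\exp(\gamma e^{\gamma H}\E\xi)$. With Jensen's inequality, this gives
\[
\ln\E e^{\gamma Z_t}\le\epsilon/2+e^{-\epsilon/2}\ln\E e^{\gamma Z_{t-1}},
\]
so $\ln\E e^{\gamma Z_t}\le2$. For $x=(2+\rho\ln b)/\gamma$, it follows that $\PP(Z_t>x)\le b^{-\rho}$.

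The number of rivals at an advance is at most $Z_te^{-\mu^*}\le Z_t\max\{1,\Phi_t^{1/\rho}\}$. If $x<b$, the probability in (c) is therefore at most
\[
b^{-\rho}+6H\epsilon^{-2}(x/b)^\rho\le\psi(b).
\]
If $x\ge b$, then $\psi(b)\ge1$. \hfill$\square$

\section{Proof of Lemma \ref{lem:key}}

We use Chebyshev's association inequality in the following form. Suppose that the ratio $P/\tilde P$ of two probability vectors is a nondecreasing function of some real quantity, and that $f$ is a nonincreasing function of it. Then $\sum Pf\le\sum\tilde Pf$.

The ratio $\pi/\tilde\pi$ is proportional to $\tilde\pi^\rho$. Taking $f=1/\tilde\pi$ proves the second assertion.

For the first, fix $Y=y$ and put $\xi_w=e^{\imath_\rho(x(w),y)}$. Let $\bar\E$ denote expectation with all labels independent and uniform, and interpret $0/0$ as $0$. Given $w^*=w$, the label of $w$ has law $\lambda(\cdot,y)/H$. Its ratio to the law $e^{\imath_\rho(\cdot,y)}/H$ increases with $\lambda$. With the other labels fixed, $1/z$ decreases with $\lambda$. Hence
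\[
\E[1/z\mid w^*=w,\,Y=y]\le G(w):=\bar\E[\xi_w/z].
\]
Let $z'$ be the value of $z$ after the labels of $w$ and $w'$ are exchanged. Then $z-z'=(\tilde\pi(w)-\tilde\pi(w'))(\xi_w-\xi_{w'})$. By symmetry,
\[
G(w)-G(w')=-\frac{\tilde\pi(w)-\tilde\pi(w')}{2}\;\bar\E\,\frac{(\xi_w-\xi_{w'})^2}{zz'}.
\]
So $G(w)$ is a nonincreasing function of $\tilde\pi(w)$. Since $Y$ is independent of $w^*$, another use of the association inequality gives
\[
\E[1/z\mid Y=y]\le\sum_w\pi(w)G(w)\le\sum_w\tilde\pi(w)G(w)=\bar\E[z/z]\le1.
\]
This proves the lemma. \hfill$\square$

\section{Proof of Lemma \ref{lem:window}}

Put $\eta=1/2000$, $\Lambda=4L/(C\eta)$ and $m=\lceil\Gamma L^2\rceil$. The constant $\Gamma$ is chosen in Step 2. We then take $Q$ large, and finally $n$ large.

Window $j$ consists of layers $(j-1)m+1,\dots,jm$, for $1\le j\le\lfloor K/m\rfloor$. Let $r_j\in[0,\infty]$ be the step at which $M_{jm}$ is computed, with $r_0=0$. The intervals $(r_{j-1},r_j)$ are disjoint. All probabilities and means below also average over a uniform choice of $j$.

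By Remark \ref{rem:fresh}, we can draw in advance an i.i.d.\ sequence $(X_u,Y_u)_{u\ge1}$ for each window. Its $u$th term supplies the true label and the output for the $u$th request in that window. For window $j$, define
\[
S(u)=\sum_{v\le u}\imath_0(X_v,Y_v),\qquad \bar S(u)=\sum_{v\le u}\bar\imath(Y_v).
\]
Let $\nu$ and $\bar\nu$ be the first indices at which $S$ and $\bar S$, respectively, reach $\kappa m-3L$. Let $u^\circ$ be the number of requests in the window by step $r_j$, and let $u^\bullet$ be their final number.

\emph{Step 1: The allocation must be close to $\nu$.} We show that
\begin{equation}\label{eq:close}
\PP(r_j<\infty,\ \nu\le u^\circ\le u^\bullet\le\nu+\Lambda)\ge1-2\eta.
\end{equation}
Compare the real experiment with one in which the true labels beyond layer $(j-1)m$ are uniform and independent of the outputs. There, the view is independent of the message segments in window $j$. So $M_{jm}$ is among the first $Q^2$ nodes computed in its layer with probability at most $Q^2e^{-\kappa m}$.

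No true label beyond the window is read before step $r_j$. Consider the history up to that step, including $M$ and the true labels sent in the window. Its likelihood ratio between the two experiments is $e^{S(u^\circ)}$, which is below $e^{\kappa m}Q^{-3}$ when $u^\circ<\nu$. The real probability that $u^\circ<\nu$ and that $M_{jm}$ is among those first $Q^2$ nodes is thus at most $1/Q$.

By the work bound, more than $Q^2$ nodes are computed in layer $jm$ with probability $O(m/Q)$. Hence the event $\mathcal B=\{r_j=\infty\text{ or }u^\circ<\nu\}$ has probability at most $P_e+O(m/Q)$.

Wald's identity gives $\E\nu\ge(\kappa m-3L)/C$, and a Chernoff bound gives $\E\nu^2=O(m^2)$. The rate assumption gives $\E u^\bullet\le\kappa m/C+O(\Gamma)$. Since $u^\bullet\ge\nu$ outside $\mathcal B$,
\[
\E(u^\bullet-\nu)^+\le\E(u^\bullet-\nu)+\sqrt{\E\nu^2\,\PP(\mathcal B)}\le4L/C.
\]
Markov's inequality proves (\ref{eq:close}).

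\emph{Step 2: The allocation must reveal a hidden sign.} Let $\Xi=S(\bar\nu)-\bar S(\bar\nu)$. The index $\bar\nu$ is determined by the outputs. Given the outputs, $\Xi$ is a sum of independent centered variables with uniformly bounded third moments. Its conditional variance, divided by $m$, tends in probability to $\kappa U/C$. By Lyapunov's theorem, the conditional law of $\Xi/\sqrt m$ tends in probability to $\mathcal N(0,\kappa U/C)$.

Both $\nu$ and $\bar\nu$ are within $O_{\PP}(\sqrt m)$ of $(\kappa m-3L)/C$, and both overshoots are at most $\ln H$. By Kolmogorov's inequality, $S(u)-Cu$ varies by $o_{\PP}(\sqrt m)$ over such a range. Consequently,
\[
C(\bar\nu-\nu)=\Xi+o_{\PP}(\sqrt m).
\]
Because $U>0$ and $\Lambda/\sqrt m\le4/(C\eta\sqrt\Gamma)$, we can fix $\Gamma$ so that the following holds with probability at least $1-\eta$: $|\Xi|>1$, $|\bar\nu-\nu|>\Lambda$, and $\bar\nu-\nu$ has the sign of $\Xi$.

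Let $f=\min\{1,\Xi^+\}$, and let $\sigma\le\infty$ be the step of request number $\bar\nu$ in the window. Outside an event of probability $3\eta$, either $f=1$ and $\sigma=\infty$, or $f=0$ and $\sigma<r_j<\infty$. Thus
\begin{equation}\label{eq:sign}
\E[f;\,\sigma<\infty]\le3\eta,\qquad \PP(\sigma<r_j<\infty)\ge\tfrac12-4\eta.
\end{equation}

\emph{Step 3: The sign is learned between $r_{j-1}$ and $r_j$.} For the analysis, add $j$ and all the output sequences to the initial view. This changes no $\pi_r$, and it makes $\sigma$ a stopping time. Let $\phi_r$ be the conditional mean of $f$ given the view after step $r$. This is a martingale, and $\phi_0\to1/2$ in probability.

Let $\sigma_0$ and $\sigma_1$ be the first steps with $\phi_r\le1/16$ and $\phi_r\le1/64$, respectively. By (\ref{eq:sign}) and optional stopping,
\[
\PP(\sigma<\infty,\ \phi_\sigma>1/64)\le192\eta.
\]
No true label of the window is read by step $r_{j-1}$. So the event $\mathcal E=\{\sigma_0<\infty,\ \sigma_0\le r_{j-1}\}$ is independent of $f$, given $j$ and the outputs. Hence
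\[
\tfrac12\PP(\mathcal E)-o(1)\le\E[f;\,\mathcal E]\le\E[f;\,\sigma_0<\infty]\le\tfrac1{16},
\]
and $\PP(\mathcal E)\le1/8+\eta$. Together these estimates give
\begin{equation}\label{eq:learn}
\PP(r_{j-1}<\sigma_0\le\sigma_1<r_j<\infty)\ge\tfrac38-197\eta>0.27.
\end{equation}

\emph{Step 4: Learning wastes information.} We claim that
\begin{equation}\label{eq:step}
|\phi_r-\phi_{r-1}|\le4H\sqrt{\omega_r}.
\end{equation}
Only a read with $\pi_r>0$ can change $\phi$. Suppose that it returns the label $x$ of node $w$, and abbreviate $\lambda=\lambda(x,y_r)$ and $\chi=\chi(y_r)$. Let $f_1(x)$ be the conditional mean of $f$ given the preceding view, this label, and that $w$ is true. Let $\bar f_1$ be its mean under the law $\lambda/H$. Bayes' rule gives
\[
\phi_r-\phi_{r-1}=\frac{\pi_r(\lambda-1)(\bar f_1-\phi_{r-1})+\pi_r\lambda\,(f_1(x)-\bar f_1)}{1+\pi_r(\lambda-1)}.
\]
Given that $w$ is true, its unread label is conditionally independent of the message and of the other true labels. So $f_1$ is a $1$-Lipschitz function of $\ln\lambda$. Since $\lambda\ln^2\lambda\le(\lambda-1)^2$, its variance is at most $\chi^2$. It follows that $\lambda|f_1(x)-\bar f_1|\le H\chi$. Also $|\lambda-1|\le\sqrt H\chi$.

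The numerator is therefore at most $2H\sqrt{\omega_r}$ in absolute value. If $\omega_r\le1/(4H)$, the denominator is at least $1/2$. Otherwise (\ref{eq:step}) is trivial, as $0\le\phi\le1$. This proves the claim.

Define $\omega_*$ by $4H\sqrt{\omega_*}=1/256$. Suppose that $0<\sigma_0\le\sigma_1<\infty$ and $\sum_{\sigma_0\le r\le\sigma_1}\omega_r\le\omega_*$. Then $\phi_{\sigma_0}>15/256$ by (\ref{eq:step}), so $\phi$ subsequently falls by more than $11/256$.

Start the martingale at $\sigma_0$, and stop it before the further sum of the predictable quantities $\omega_r$ exceeds $\omega_*$. Its variance is at most $256^{-2}$. By the maximal inequality, such a fall has probability at most $1/121$. With (\ref{eq:learn}), this shows that the steps in $(r_{j-1},r_j)$ have $\sum\omega_r>\omega_*$ with probability at least $1/4$. Summing over the disjoint intervals gives
\[
\E\sum_r\omega_r\ge\frac{\omega_*}{4}\Big\lfloor\frac Km\Big\rfloor,
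\]
which proves the lemma. \hfill$\square$

\end{document}
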